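# Random Sampling Is Asymptotically Optimal for Locating Small Pulses of Unknown Shape in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pulse function is flat except on a hidden axis-parallel box of volume $\eta$ in $[0,1]^d$. Chen *et al.* observed that random sampling outperforms several standard optimizers on narrow pulses. We ask whether any optimizer can guarantee a lower cost when the volume of the box is known but its position and shape are not. The *Random Sampling Theorem* shows that, at any fixed confidence level $P<1$ and for sufficiently large $\nu=\min\{d,\ln(1/\eta)\}$, no adaptive or randomized optimizer saves more than a fraction $\nu^{-c\ln\ln\nu}$ of the cost of random sampling in the worst case. Conversely, for fixed $d$ and $\eta\to0$, algebraic lattices save a fraction at least $e^{-Cd}$. Here $c,C>0$ depend on $P$. For $\eta\le1/2$, the largest guaranteed advantage in success probability tends to zero if and only if both $d\to\infty$ and $\eta\to0$. The main tool is a Poisson lower bound, with superpolynomially small error, for a contraction process with many weak stages.**

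***Index Terms*—Exploration, minimax search, optimization hardness, pulse function, random sampling.**

## I. Introduction

Chen *et al.* [1] used pulse functions to relate the exploration–exploitation tradeoff to optimization hardness. The optimal field of a pulse function is a box, and its relative volume $\eta$ is the optimization feature factor. Random sampling (*RS*), which draws independent uniform points, locates the box with confidence $P$ after about $\eta^{-1}\ln\frac1{1-P}$ evaluations. From experiments on one-dimensional pulses, they concluded that *RS* becomes an outstanding optimizer as $\eta$ decreases.

This raises a question. Is *RS* actually the best optimizer for hard pulses? It keeps returning to regions that it has already examined. If the side lengths of a small box are known, a grid avoids this waste and needs only about $P/\eta$ evaluations. At $P=0.95$, the two costs differ by a factor above three. The No Free Lunch theorem [2] does not decide between them, because boxes form a highly structured class. To our knowledge, these two costs were the only general bounds on the optimum at a fixed confidence level.

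Two lines of earlier work come close. The first compares particular designs with *RS*. Bergstra and Bengio [3] simulated the search for a hidden box in low dimension and found a modest advantage for Sobol points. For target balls, Bousquet *et al.* [4] proved advantages of low-discrepancy designs at extreme confidence levels. Noonan and Zhigljavsky [5] found numerically that the benefit of such designs fades as the dimension grows. None of these results limits all optimizers.

The second line studies dispersion, where one point set must meet every box simultaneously. As $\eta\to0$, the required number of points is asymptotic to $\ell_d/\eta$, where $\ell_d\ge2d/e$ by Bukh and Chao [6] and $\ell_d\le(2+o(1))d\ln d$ by Wengiel [7]. This corresponds to $P=1$. For fixed $P<1$, the cost of *RS* does not depend on $d$, and the issue is the exact leading constant.

The objective of this paper is to determine that constant in high dimension. Section II defines the worst-case cost. Section III presents the *Random Sampling Theorem*, which shows that *RS* attains the optimal constant up to an error smaller than every power of the dimension. Section IV discusses examples, and Section V concludes. The detailed analysis is given in two appendices.

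## II. Optimizer Characterization Based on Worst-Case Locating Cost

*Definition 1—pulse landscape:* A pulse is a closed axis-parallel box $B\subseteq[0,1]^d$ of volume $\eta$. It may touch the boundary. Outside $B$, the objective equals a background function that does not depend on $B$. The background may be random, and it is zero for the ordinary pulse function. The pulse is *located* when a sample falls in $B$.

*Definition 2—optimizer:* An optimizer is any randomized rule that chooses each sample from the earlier samples and their values. It may know $d$, $\eta$, the background, and its budget.

*Definition 3—minimax success ratio, cost, and saving:* The minimax success ratio is

$$P^*(d,\eta,T)=\sup_{\text{optimizer}}\ \inf_B\ \Pr(B\text{ is located within }T\text{ samples}).$$

The minimax cost $T^*(d,\eta,P)$ is the least budget with which some optimizer locates every pulse with probability at least $P$. The cost of *RS* is $T_{RS}=\lceil\ln(1-P)/\ln(1-\eta)\rceil$. The *saving* and the *advantage* over *RS* are, respectively,

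$$S(d,\eta,P)=1-\frac{T^*}{T_{RS}},\qquad \Delta(d,\eta)=\sup_T\left[P^*(d,\eta,T)-1+(1-\eta)^T\right].$$

Fix the random choices of an optimizer and of the background, and run the optimizer on the background alone. This produces a list of $T$ points. On the true landscape, the optimizer follows that list until it first enters $B$. Therefore, to bound $P^*$ from above, it suffices to construct one random pulse that every fixed list is likely to miss.

## III. Random Sampling Theorem

In [1], the optimizer contracts the search scope. Here, contraction is used to hide the pulse. A parent box is trimmed in many small stages, and each stage may exclude some of the samples. Trimming a box to avoid points is familiar from lower bounds on dispersion [6], [7]. We need the following sharp estimate of the probability that every point is avoided.

*Lemma 1—exclusion lemma:* For every $\mu_1>0$ there is $c>0$ such that the following holds for all sufficiently large integers $m$. Put

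$$\theta=m^{-8},\qquad n=m^{10}.$$

Let $\xi_1,\dots,\xi_n$ be independent random variables, and let $X$ be a finite set. For each $x\in X$ and $i\le n$, let $A_{x,i}$ be an event determined by $\xi_i$, with $\theta\le\Pr(A_{x,i})\le2\theta$. Say that $x$ *survives* if none of $A_{x,1},\dots,A_{x,n}$ occurs. If the expected number $\mu$ of survivors is at most $\mu_1$, then

$$\Pr(\text{no survivor})\ge e^{-\mu}-m^{-c\ln\ln m}.\tag{1}$$

The proof is in Appendix A. For increasing events, such Poisson lower bounds follow from Harris's inequality [8]; see also [9]. Here the events within one stage may be mutually exclusive, so that inequality is unavailable. Comparing each stage with independent exclusion gives only the polynomial error $4n\theta^2$. The content of the lemma is that this error almost entirely cancels.

Fix $\mu_0>0$ and $0\le\bar\mu\le\mu_0$, and take $\mu_1=\mu_0+1$. For every value of $\mu$, the lemma implies

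$$\Pr(\text{no survivor})\ge e^{-\bar\mu}(1+\bar\mu-\mu)-m^{-c\ln\ln m}.\tag{2}$$

Indeed, the first term is a tangent to $e^{-\mu}$, and it is negative when $\mu>\mu_1$.

We now construct the random pulse. Let $\nu=\min\{d,\ln(1/\eta)\}$ be large, and put

$$m=\lfloor\nu^{1/25}\rfloor,\qquad R=m^{12},\qquad d_1=nR=m^{22},\qquad\alpha=\tfrac32\theta.$$

Divide the first $d_1$ coordinates into $n$ groups of size $R$. Define $\ell$ by $\ell^{d_1}(1-\alpha)^n=\eta$. Since $(1-\alpha)^{-n}\le e^{2m^2}$ and $\ln(1/\eta)\ge m^{25}$, we have $\ell\le e^{-m^2}$.

Choose $\mathbf y$ uniformly in $[0,1-\ell]^{d_1}$. Its density is $\beta=(1-\ell)^{-d_1}\le1+e^{-m}$. The parent box is

$$B^+=\prod_{j\le d_1}[y_j,y_j+\ell]\times[0,1]^{d-d_1}.$$

At stage $i$, choose a coordinate $\xi_i$ uniformly from group $i$, independently of all other choices. Remove the top fraction $\alpha$ of that side. The resulting pulse $B$ has volume exactly $\eta$, and every fixed point $x$ satisfies $\Pr(x\in B)\le\beta\eta$.

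Fix a list of $T$ samples with $\bar\mu=T\eta\le\mu_0$. Call a sample $x\in B^+$ *regular* if, in every group, the fraction of coordinates with $x_j>y_j+(1-\alpha)\ell$ lies in $[\theta,2\theta]$.

The points $\mathbf y\in\mathbb R^{d_1}$ for which $x\in B^+$ form a cube of volume $\ell^{d_1}\le\eta e^{2m^2}$. Under the uniform distribution on this cube, the coordinate events above are independent and have probability $\alpha$. Chernoff's bound therefore gives

$$\Pr(x\in B^+\text{ and }x\text{ is not regular})\le\beta\eta e^{2m^2}\cdot2n\,e^{-m^4/18}\le\eta e^{-m}.$$

Given $\mathbf y$, the regular samples satisfy the hypotheses of (2), where $A_{x,i}$ is the event that stage $i$ cuts off $x$. Their conditional expected number of survivors has mean at most $\beta\bar\mu$. Averaging (2) over $\mathbf y$, and allowing for the other samples, we obtain

$$\Pr(\text{the list misses }B)\ge e^{-T\eta}-m^{-c\ln\ln m}-2\mu_0e^{-m}.\tag{3}$$

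The law of $B$ does not depend on $T$. Together with the constructions in Appendix B, this gives the main result.

*Theorem 1—random sampling theorem:* Let $\nu=\min\{d,\ln(1/\eta)\}$.

**1) Success ratio.** For every $\mu_0>0$ there is $c>0$ such that, for all sufficiently large $\nu$ and all $T\le\mu_0/\eta$,

$$P^*(d,\eta,T)\le1-e^{-T\eta}+\nu^{-c\ln\ln\nu}.$$

**2) Cost.** For every $P\in(0,1)$ there are $c,C>0$ such that

$$0\le S(d,\eta,P)\le\nu^{-c\ln\ln\nu}\quad\text{for all sufficiently large }\nu,$$

$$\liminf_{\eta\to0}S(d,\eta,P)\ge e^{-Cd}\quad\text{for every }d.$$

**3) Range of optimality.** Along any sequence with $\eta\le1/2$,

$$\Delta(d,\eta)\to0\iff d\to\infty\text{ and }\eta\to0.$$

**4) Mean cost.** As $\nu\to\infty$, the least worst-case expected number of samples needed to locate the pulse is $(1-o(1))/\eta$.

*Proof:* Item 1 follows from (3) and the reduction in Section II.

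For item 2, put $\mu=-\ln(1-P)$. Then $\eta T^*\le\eta T_{RS}\le\mu+\eta$, and item 1 gives

$$\eta T^*\ge\mu-\frac{\nu^{-c\ln\ln\nu}}{1-P}.$$

Since $\eta\le e^{-\nu}$, the upper bound on $S$ follows after decreasing $c$. The lower bound is proved in Appendix B.

For item 3, suppose that $\nu\to\infty$. Budgets $T\le\mu_0/\eta$ give an advantage $o(1)$ by item 1. Larger budgets give an advantage at most $(1-\eta)^T\le e^{-\mu_0}$. As $\mu_0$ is arbitrary, $\Delta\to0$. The converse is proved in Appendix B.

For item 4, sum (3) over $0\le T\le\mu_0/\eta$. On the random pulse, every optimizer has mean cost at least $(1-e^{-\mu_0}-o(1))/\eta$. Again $\mu_0$ is arbitrary, and *RS* has mean cost $1/\eta$. ∎

## IV. Examples, Analysis, and Discussion

*Example I—Knowledge of the Shape:* The pulses constructed in Section III all have the same side lengths up to a permutation of the coordinates. Suppose that the optimizer is told the actual side lengths $l_1,\dots,l_d$. A midpoint grid with

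$$\prod_j\lceil1/l_j\rceil=(1+o(1))/\eta$$

points then meets the pulse. Visiting the grid in random order costs at most $(1+o(1))P/\eta$ at confidence $P$, and at most $(1+o(1))/(2\eta)$ on average.

*Remark:* The optimizer loses essentially the whole benefit of systematic search by not knowing which sides are shorter. This happens although the shortening is only a fraction $\alpha\to0$.

*Example II—Noisy and Deceptive Backgrounds:* Experiment II of [1] suggested that noisy and deceptive variants of a pulse have equivalent optimization hardness. Their $d$-dimensional analogues are covered by Definition 1.

*Remark:* For fixed $P$ and $\nu\to\infty$, all such landscapes have minimax locating cost $(1+o(1))\eta^{-1}\ln\frac1{1-P}$. By item 3, however, a small $\eta$ alone does not make *RS* optimal. The dimension must grow as well.

*Example III—Partial Covers of a Discrete Cube:* For $a\in\mathbb Z_q^N$, consider the subcube $\{x:x_i\ne a_i\text{ for all }i\}$. Let $q$ be large and $N\ge2q^{5/4}$. Every family of such subcubes with total density $\bar\mu\le\mu_0$ leaves at least a fraction

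$$e^{-\bar\mu}-q^{-c\ln\ln q}$$

of $\mathbb Z_q^N$ uncovered, where $c>0$ depends on $\mu_0$. To see this, take $m=\lceil q^{1/8}\rceil$, condition on all but $m^{10}$ coordinates of a uniform point, and average (2).

*Remark:* A restriction on $q$ is needed. For $q=3$, Kuang and Wang [10] constructed complete covers of density at most two.

## V. Conclusion and Prospect

For small pulses of unknown shape in high dimension, *RS* is asymptotically minimax at every fixed confidence level. In the limit $\eta\to0$ and for large $d$, the best possible saving lies between $e^{-Cd}$ and $d^{-c\ln\ln d}$.

The exact order within this range remains open. The thresholds in the proof are very large, so the theorem gives no useful numerical bound in moderate dimension. It also remains to determine how quickly $P$ may approach one before structured designs save a fixed proportion of the samples.

## Appendix A
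## Analysis of the Exclusion Probability

We prove Lemma 1 by revealing the stages in random order. Two nonnegative gains appear. The first, $V$, comes from fluctuations of the conditional mean number of survivors. The second, $J$, comes from pairs that are often excluded together. We show that every possible loss is either negligible or a small fraction of these gains. Step 4 uses polynomial approximation in the spirit of approximate inclusion–exclusion [11].

Let $K$ be an integer with $\sqrt{\ln m}\le K\le\ln m$, to be chosen at the end. Put

$$\delta=1/K!,\qquad\epsilon=1/m,\qquad t_*=1-\epsilon,\qquad D=\lfloor K^{1/3}\rfloor.$$

We write $u\lesssim v$ if $u\le e^{CK}v$, with $C$ depending only on $\mu_1$. All estimates hold for large $m$, uniformly in $K$. Note that $n\theta=m^2$, $n\theta^2=m^{-6}$, and $m^{O(1)}e^{-m/2}\le\delta$. The $k$th elementary symmetric polynomial is denoted by $\sigma_k$.

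### A. Correlations within a stage

Put

$$a_{x,i}=\Pr(A_{x,i}),\qquad p_x=\prod_i(1-a_{x,i}),\qquad Y_{x,i}=\frac{1-\mathbf 1_{A_{x,i}}}{1-a_{x,i}}.$$

Since $p_x\ge e^{-3m^2}$, we have $|X|\le\mu_1e^{3m^2}$. A set used as a subscript denotes a product, as in $p_W=\prod_{x\in W}p_x$. For $W\subseteq X$ and a pair $\pi=\{x,y\}$ of distinct elements, define

$$c_i(W)=\mathbb E\prod_{x\in W}Y_{x,i}-1,\qquad\kappa_i(\pi)=\Pr(A_{x,i}\cap A_{y,i}),$$

$$\gamma(\pi)=\sum_i\kappa_i(\pi),\qquad\lambda_i(\pi)=2\kappa_i(\pi)+8\theta^2\le5\theta.$$

Direct calculation gives

$$\kappa_i(\pi)-5\theta^2\le c_i(\pi)\le2\kappa_i(\pi).\tag{A1}$$

For $|W|\le K^2$, we have $\prod_{x\in W}(1-a_{x,i})\ge1/2$, and the first two Bonferroni inequalities give

$$c_i(W)\ge-4K^4\theta^2,\qquad|c_i(W)|\le\sum_{\pi\subseteq W}\lambda_i(\pi).\tag{A2}$$

A pair is *light* if $\gamma(\pi)\le K^{-4}$. A set is *light* if it has at most $K^2$ elements and all its pairs are light. Other pairs and sets are *heavy*. By (A2),

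$$\sum_i|c_i(W)|\le2\quad\text{for light }W.\tag{A3}$$

### B. The revealing process

Take independent uniform times $t_i\in(0,1)$, independent of the $\xi_i$ and known from the start. Reveal $\xi_i$ at time $t_i$. Define

$$q_x(t)=p_x\prod_{t_i\le t}Y_{x,i},\qquad\Lambda(t)=\sum_xq_x(t),\qquad Z(t)=\prod_x(1-q_x(t)).$$

Thus, $q_x(t)\in[0,1]$ is the conditional survival probability, and $\mathbb EZ(1)=\Pr(\text{no survivor})$.

Let $\tau$ be the first time at which $\Lambda>K$, with $\tau=\infty$ if there is none. A bar denotes a process stopped at $\tau$. One stage increases each $q_x$ by a factor at most $(1-2\theta)^{-1}$. Hence, $\bar\Lambda$ is a martingale with mean $\mu$ and values in $[0,2K]$.

Write $\mathbb E_\xi$ for expectation with the times fixed. For $|W|\le K^2$, the process $q_W(t)/\prod_{t_i\le t}(1+c_i(W))$ is a martingale. Every partial product of the factors $1+c_i(W)$ is at least $1/2$, by (A2). Optional stopping gives, for $s\le t$,

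$$\mathbb E_\xi\bar q_W(s)=\mathbb E_\xi\frac{\bar q_W(t)}{\prod_{s<t_i\le t\wedge\tau}(1+c_i(W))}\le2\,\mathbb E_\xi\bar q_W(t).\tag{A4}$$

This also applies to left limits at the times $t_i$. Moreover, $\mathbb Eq_W(t)=p_W\prod_i(1+tc_i(W))$. Conditioning at $\tau$ shows that, if $\sum_i|c_i(W)|\le\Gamma$, then

$$|\mathbb Eq_W(t)-\mathbb E\bar q_W(t)|\le e^\Gamma\,\mathbb E\big[\bar q_W(t)\mathbf 1_{\tau\le t}\big].\tag{A5}$$

Put $s_l=lt_*/D$ for $0\le l\le D$. Let $G$ be the event that the times satisfy the following conditions.

- (G1) At least $m^9/2$ of the $t_i$ exceed $t_*$.
- (G2) Every light pair has $\sum_{t_i>t_*}\lambda_i(\pi)\le\epsilon$.
- (G3) Every pair with $\gamma(\pi)>K$ has $\sum_{s_{D-1}<t_i\le t_*}\kappa_i(\pi)\ge K/(4D)$.

The corresponding means are $m^9$, at most $\epsilon/6$, and at least $K/(2D)$. The summands in (G2) and (G3) are independent and at most $5\theta$. By Chernoff's bound, each single condition fails with probability at most $e^{-m^6}$. A union bound gives $\Pr(G^c)\le e^{-m^5}$. Consequently, a quantity bounded by $m^{O(1)}$ contributes at most $\delta$ on $G^c$.

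For stage $i$, put $r_x=q_x(t_i-)/(1-a_{x,i})\in[0,1]$, suppressing its dependence on $i$. For $U\subseteq X$, define

$$w_i(U)=r_U\prod_{x\notin U}(1-r_x),\qquad b_i(U)=\Pr\Big(\bigcap_{x\in U}A_{x,i}\Big)-\prod_{x\in U}a_{x,i}.$$

The weights $w_i(U)$ are nonnegative and sum to one. Expanding $Z(t_i)=\prod_x(1-r_x+r_x\mathbf 1_{A_{x,i}})$ gives

$$\mathbb E\big[Z(t_i)-Z(t_i-)\mid\text{past}\big]=\sum_Uw_i(U)b_i(U).\tag{A6}$$

Here $b_i(U)=0$ for $|U|\le1$, and

$$b_i(U)\ge-4\theta^2,\qquad b_i(\pi)\ge\kappa_i(\pi)-4\theta^2,\qquad|b_i(U)|\le\lambda_i(\pi)\ \text{ for }\pi\subseteq U.\tag{A7}$$

Let $I_i=\mathbf 1\{t_*<t_i\le\tau\}$, which is known just before time $t_i$. Define

$$V=\operatorname{Var}\bar\Lambda(t_*),\qquad J=\mathbb E\sum_iI_i\sum_{\pi\text{ heavy}}w_i(\pi)\kappa_i(\pi),\qquad Q=V+J+\delta,$$

$$F=\Pr(\tau\le1),\qquad H(t)=\sum_{\pi\text{ heavy}}\mathbb E\bar q_\pi(t).$$

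### C. Proof of the lemma

*Step 1: The process up to time $t_*$.* On $G$, every $\bar q_x(t)$ with $t\le t_*$ is at most $(1-\theta)^{m^9/2}\le e^{-m/2}$. Hence, $|\bar Z-e^{-\bar\Lambda}|$ and $|\sum_\pi\bar q_\pi-\bar\Lambda^2/2|$ are both at most $2Ke^{-m/2}$. Also, $\operatorname{Var}\bar\Lambda(t)\le V$. Taylor's theorem gives, for $t\le t_*$,

$$|\mathbb E\bar Z(t)-e^{-\mu}|\le V+\delta,\qquad\Big|\sum_\pi\mathbb E\bar q_\pi(t)-\frac{\mu^2}2\Big|\le V+\delta,\tag{A8}$$

$$\mathbb E\bar Z(t_*)\ge e^{-\mu}+\tfrac12e^{-2K}V-\delta.\tag{A9}$$

Chebyshev's inequality gives $\Pr(\tau\le t_*)\le V$, since $K\ge\mu+1$.

*Step 2: Heavy pairs at time $t_*$.* We show that $H(t_*)\lesssim V+\delta$. Put

$$g_\pi(t)=\mathbb E\bar q_\pi(t),\qquad f_\pi=\mathbb E\big[\bar q_\pi(t_*)\mathbf 1_{\{\tau\le t_*\}\cup G^c}\big],\qquad\nabla g=\sum_{l=0}^D(-1)^{D-l}\binom Dlg(s_l).$$

By Step 1,

$$\sum_\pi f_\pi\le2K^2(V+\delta),\qquad\sum_\pi\nabla g_\pi\le2^D(V+\delta).$$

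It therefore suffices to prove, and then sum over all pairs, the inequality

$$\nabla g_\pi\ge e^{-3K}g_\pi(t_*)\mathbf 1_{\pi\text{ heavy}}-\delta p_\pi-e^{4K}f_\pi.\tag{A10}$$

We omit the argument $\pi$ from $\gamma$, $c_i$, and $\kappa_i$.

Suppose first that $\gamma\le K$. Put $\phi(t)=\prod_i(1+tc_i)$, so that $1/2\le\phi\le e^{2\gamma}$. By (A1) and (A5),

$$|g_\pi(t)-p_\pi\phi(t)|\le e^{2K+1}f_\pi\qquad(t\le t_*).\tag{A11}$$

The mean value theorem for finite differences gives, for some $t\in(0,t_*)$,

$$\nabla\phi=(t_*/D)^D\,\phi(t)\,D!\,\sigma_D(u),\qquad u_i=\frac{c_i}{1+tc_i}.$$

By (A1), $u_i\ge\frac34\kappa_i-10\theta^2$ and $|u_i|\le2\kappa_i+6\theta^2\le5\theta$.

If $\gamma\le1/m$, then $\sum|u_i|\le3/m$. Thus, $|\nabla\phi|\le2(3/m)^D\le\delta$.

If $1/m<\gamma\le K$, then $\sum u_i\ge\gamma/2$ and $\sum|u_i|\le3\gamma$. Removing the terms with a repeated index from $(\sum u_i)^D$ gives

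$$D!\,\sigma_D(u)\ge(\gamma/2)^D-5\theta D^2(3\gamma)^{D-1}\ge(\gamma/4)^D.$$

Hence, $\nabla\phi>0$. If the pair is also heavy, then

$$\nabla\phi\ge\tfrac12(8DK^4)^{-D}\ge e^{-K}\ge e^{-3K}\phi(t_*).$$

Together with (A11), these estimates prove (A10) for $\gamma\le K$.

Suppose now that $\gamma>K$. We have $1+c_i\ge e^{\kappa_i/2}(1-5\theta^2)$. On $G$, condition (G3) therefore gives, for every $l<D$,

$$\prod_{s_l<t_i\le t_*}(1+c_i)\ge\tfrac12e^{K/(8D)}\ge2^{D+1}.$$

By (A4), $g_\pi(s_l)\le2^{-D-1}g_\pi(t_*)+2f_\pi$. It follows that $\nabla g_\pi\ge\frac12g_\pi(t_*)-2^{D+1}f_\pi$, which again implies (A10).

*Step 3: Heavy sets and the stopping probability.* Let $t_\circ$ be the $(m^8+1)$th largest of the times. On $G$, we have $t_\circ>t_*$. If $t_i\le t_\circ$ and $I_i=1$, then $r_x\le(1-\theta)^{m^8}\le1/2$ and $\sum_xr_x\le2K$. Consequently,

$$w_i(\pi)\ge e^{-4K}q_\pi(t_i-).$$

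For $t_*<t_i\le t_\circ$, the conditional increment of $\bar q_\pi$ is thus

$$I_ic_i(\pi)q_\pi(t_i-)\le2e^{4K}I_i\kappa_i(\pi)w_i(\pi).$$

After $t_\circ$, each $\bar q_x$ grows by a factor at most $(1-2\theta)^{-m^8}\le8$. By Step 2,

$$H(1)\le64\big(H(t_*)+2e^{4K}J\big)+\delta\lesssim Q.$$

A heavy set either contains a heavy pair or has more than $K^2$ elements. Since $\bar\Lambda\le2K$,

$$\sum_{W\text{ heavy}}4^{|W|}\bar q_W\le16e^{8K}\sum_{\pi\text{ heavy}}\bar q_\pi+\sum_{k>K^2}\frac{(8K)^k}{k!}.$$

The last sum is at most $2(8e/K)^{K^2}\le\delta/n$, because $n\le e^{10K^2}$. Using (A4), we obtain

$$\sum_{W\text{ heavy}}4^{|W|}\,\mathbb E\bar q_W(t)\lesssim Q\tag{A12}$$

for every $t$, and also for $t=t_i-$.

For numbers in $[0,1]$ with sum $\Lambda$, we have $k\sigma_k\ge(\Lambda-k+1)\sigma_{k-1}$. Hence, $\tau\le1$ implies $\sigma_K(\bar q(1))\ge1$. For light $W$, (A3) and (A4) give $\mathbb E\bar q_W(1)\le e^2p_W$. Therefore,

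$$F\le\frac{e^2\mu^K}{K!}+\sum_{W\text{ heavy}}\mathbb E\bar q_W(1)\lesssim Q.\tag{A13}$$

*Step 4: The contribution of light sets.* Define the polynomial

$$L(t)=\sum_{W\text{ light}}(-1)^{|W|}\mathbb Eq_W(t)=\sum_{W\text{ light}}(-1)^{|W|}p_W\prod_i(1+tc_i(W)).$$

Since $\bar Z=\sum_W(-1)^{|W|}\bar q_W$, estimates (A3), (A5), (A12), and (A13) give $|L(t)-\mathbb E\bar Z(t)|\lesssim Q$. By (A8),

$$|L(t)-e^{-\mu}|\lesssim Q\qquad(0\le t\le1/2).$$

By (A3), the coefficient of $t^k$ in $L$ has absolute value at most $e^\mu2^k/k!$. Truncating $L$ at degree $K$ therefore changes both $L$ and $L'$ by $\lesssim\delta$ on $[0,1]$.

Interpolate the truncated polynomial, minus $e^{-\mu}$, at the nodes $l/(2K)$ for $0\le l\le K$. On $[0,1]$, each Lagrange basis polynomial has derivative at most

$$\frac{K(2K)^K}{l!\,(K-l)!}\le K(4e)^K$$

in absolute value. It follows that $|L'|\lesssim Q$ on all of $[0,1]$. In particular,

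$$|L(1)-L(t_*)|\lesssim\epsilon Q.\tag{A14}$$

*Step 5: The process after time $t_*$.* By (A6),

$$\mathbb E\bar Z(1)-\mathbb E\bar Z(t_*)=\mathbb E\sum_iI_i\sum_Uw_i(U)b_i(U).$$

For light $U$, substitute $w_i(U)=\sum_{W\supseteq U}(-1)^{|W\setminus U|}r_W$. This divides the sum into three parts. We repeatedly use $I_ir_W\le2^{|W|}\bar q_W(t_i-)$.

(a) *The set $U$ is heavy.* By (A7), these terms total at least

$$J-4\theta^2\sum_i\sum_{U\text{ heavy}}2^{|U|}\,\mathbb E\bar q_U(t_i-).$$

By (A12), the subtracted quantity is $\lesssim n\theta^2Q\le\epsilon Q$.

(b) *The set $U$ is light and $W$ is heavy.* Sets with $|W|>K^2$ contribute at most $\delta$ in absolute value, by the tail estimate in Step 3. For $|W|\le K^2$, (A7) and (A4) give

$$\sum_{\substack{U\subseteq W\\U\text{ light}}}|b_i(U)|\le2^{|W|}\sum_{\substack{\pi\subseteq W\\\pi\text{ light}}}\lambda_i(\pi),\qquad\mathbb E_\xi[I_ir_W]\le2^{|W|+1}\mathbf 1_{t_i>t_*}\,\mathbb E_\xi\bar q_W(1).$$

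Sum over $i$ using (G2), and then over $W$ using (A12). Including $G^c$, the absolute value of this part is $\lesssim\epsilon Q+\delta$.

(c) *The set $W$ is light.* All its subsets are then light, and

$$r_W\sum_{U\subseteq W}(-1)^{|W\setminus U|}b_i(U)=(-1)^{|W|}c_i(W)q_W(t_i-).$$

The quantity $c_i(W)q_W(t_i-)$ is the conditional increment of $q_W$. If $I_i$ were replaced by $\mathbf 1_{t_i>t_*}$, this part would therefore equal $L(1)-L(t_*)$.

To bound the effect of that replacement, note that (A3) gives

$$\mathbb E_\xi\big[q_W(t_i-)\mathbf 1_{\tau<t_i}\big]\le e^2\,\mathbb E_\xi\big[\bar q_W(1)\mathbf 1_{\tau\le1}\big].$$

On $G$, (A2) and (G2) give $\sum_{t_i>t_*}|c_i(W)|\le K^4\epsilon$. Also, $\sum_W\bar q_W(1)\le e^{2K}$. The effect is thus $\lesssim\epsilon F+\delta$. By (A13) and (A14), the absolute value of this part is $\lesssim\epsilon Q+\delta$.

*Step 6: Conclusion.* By (A6) and (A7), each stage after $\tau$ lowers the conditional expectation of $Z$ by at most $4\theta^2$. Hence,

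$$\mathbb EZ(1)\ge\mathbb E\bar Z(1)-4n\theta^2F.$$

Combining this with (A9), (A13), and Step 5, we obtain

$$\mathbb EZ(1)\ge e^{-\mu}+\tfrac12e^{-2K}(V+J)-e^{C_1K}\big(\epsilon(V+J)+\delta\big),$$

where $C_1\ge1$ depends only on $\mu_1$.

Choose $K=\lfloor\ln m/(C_1+3)\rfloor$. Then $e^{C_1K}\epsilon\le e^{-3K}\le\frac12e^{-2K}$, so the terms containing $V+J$ have a nonnegative total. Therefore,

$$\mathbb EZ(1)\ge e^{-\mu}-\frac{e^{C_1K}}{K!}\ge e^{-\mu}-m^{-c\ln\ln m}.$$

This proves Lemma 1. ∎

## Appendix B
## Analysis of Two Optimizers That Outperform Random Sampling

### A. Fixed dimension

We use lattices from totally real number fields, as Frolov did for integration [12] and Wengiel for dispersion [7]. Martinet's class field tower [13] provides an absolute constant $\varrho>1$ with the following property. For every power of two $d'$, there is a totally real field of degree $d'$ whose discriminant is at most $\varrho^{d'}$.

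Choose such a field with $d\le d'<2d$. Under the real embeddings, its ring of integers is a lattice in $\mathbb R^{d'}$ of covolume at most $\varrho^d$. Every nonzero lattice vector $v$ satisfies $|\prod_jv_j|\ge1$, since this product is a nonzero integer.

Put $\zeta=\varrho^{-d}/2$, and let $0<z\le\zeta$. Scale the lattice to covolume $\eta/z$. Every nonzero vector now satisfies $|\prod_jv_j|\ge2\eta$. Thus, a box of volume $\eta$ contains at most one point of any translate of the lattice.

To form one batch of samples, translate the lattice uniformly over a fundamental cell. Keep its points in $[0,1]^{d'}$, and project them onto the first $d$ coordinates. For any pulse $B$, the box $B\times[0,1]^{d'-d}$ contains at most one point and contains $z$ points on average. The batch therefore locates $B$ with probability exactly $z$.

For fixed $d$ and $z$, the diameter of the scaled fundamental cell tends to zero with $\eta$. Every batch consequently has at most $(1+o(1))z/\eta$ samples.

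Given $P$, put

$$\mu=-\ln(1-P),\qquad k=\lceil\mu/\zeta\rceil,\qquad s=\mu/k,\qquad z=1-e^{-s}\le\zeta.$$

Then $k$ independent batches succeed with probability exactly $P$. Since $z\le s(1-s/3)$, their total cost is at most $(1+o(1))\mu(1-s/3)/\eta$. Also, $s\ge\frac12\min\{\mu,\zeta\}$. Hence,

$$\liminf_{\eta\to0}S(d,\eta,P)\ge\tfrac16\min\{\mu,\zeta\}\ge e^{-Cd},$$

which completes item 2. A single batch with $z=\zeta$ also gives

$$\liminf_{\eta\to0}\Delta(d,\eta)\ge\zeta-1+e^{-\zeta}>0.\tag{B1}$$

### B. Volume bounded away from zero

Let $\eta\le1/2$. Take a uniform point and its translate by $(\frac12,\dots,\frac12)$ modulo one. Following the clamping idea of Litvak [14], move each coordinate of both points to the nearest point of $[\eta/2,1-\eta/2]$.

Every side of a pulse has length at least $\eta$. Its preimage under clamping is therefore an interval containing that side. This interval is either $[0,1]$ or has length $l\le1-\eta/2$. In the latter case, both original coordinates lie in it with probability

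$$\max\{2l-1,0\}\le l^2(1-\eta^2/4).$$

Let $v\ge\eta$ be the volume of the preimage box. If $v=1$, success is certain. Otherwise, the success probability is at least

$$2v-v^2(1-\eta^2/4)\ge1-(1-\eta)^2+\eta^4/4.$$

In both cases,

$$\Delta(d,\eta)\ge\eta^4/4\quad\text{for every }d.\tag{B2}$$

If $\Delta\to0$ along a sequence with $\eta\le1/2$, then (B2) forces $\eta\to0$. By (B1), no subsequence can have constant dimension. Thus $d\to\infty$, which completes item 3. ∎
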